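\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\QP}{\mathsf{QP}}

\begin{document}

\title{Local Bilevel Approximation Captures Every NP Search Problem\\ up to Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether approximation algorithms for bilevel problems can be designed systematically. We consider min--max problems in which both players assign symbols to the same finite set, the leader plays a pure strategy, and the payoff is a weighted average of local tables from a fixed finite template. These are interdiction problems under partition matroid constraints. With a single player, one semidefinite program is optimal for every template under the Unique Games Conjecture, and its ratio is computable.

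We show that two levels behave very differently. For every NP search problem we construct a template and an interval of ratios in which approximating the leader's problem is equivalent to that search problem. The reduction from the search problem takes quasi-polynomial time, and the converse takes polynomial time. All payoffs lie in $[1,2]$, and the follower's problem is solvable in polynomial time. Unless NP has quasi-polynomial algorithms, it follows that some of these problems are neither tractable nor NP-hard for a whole interval of ratios, and that the best achievable ratio cannot be computed from the template.

The main tool is a finite list of local tests with which the leader profits from every instance that is not close to a disjoint union of algebras of a prescribed kind. Its analysis uses Kazhdan's property (T).
\end{abstract}

\section{Introduction}

In a bilevel problem, a leader commits to a decision and a follower answers optimally. Interdiction is the zero-sum case in which the leader withdraws resources from the follower~\cite{SS}. Good approximation algorithms are known for many interdiction problems~\cite{DG,CZ,CWZ}, each relying on special features of the follower.

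Wang and Wang~\cite{WW} propose a common scheme. One replaces the follower's value by a surrogate that lies within factors $c_1$ and $c_2$ of it, and minimizes the surrogate within a factor $c_3$. The result is a $c_1c_2c_3$-approximation. They apply the scheme to randomized vertex-coverage interdiction under matroid constraints, and they ask when suitable surrogates can be constructed systematically.

For single-level problems the corresponding question has a complete answer. Fix any finite family of local payoff tables. Raghavendra~\cite{Rag} shows that one semidefinite relaxation gives the best polynomial-time guarantee, assuming the Unique Games Conjecture, of which a proof has now been announced~\cite{OAI}. For strictly positive payoffs there is thus a threshold above which every ratio is achievable and below which every ratio is NP-hard. Raghavendra and Steurer~\cite{RS} compute this threshold from the tables to any precision. A general approximation theory for bilevel optimization should at least cover the two-level version of this setting. We show that both the dichotomy and the computability fail there, unless NP has quasi-polynomial algorithms.

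\subsection{The problem and our results}

An instance of a \emph{local bilevel problem} consists of a set of sites and a weighted list of $d$-tuples of sites. The leader writes a symbol at every site, and then the follower does the same. Each tuple pays an amount determined by the symbols on its sites, according to one of finitely many tables. The leader minimizes the average payoff and the follower maximizes it. The tables form the \emph{template}, which is fixed. The instance is unrestricted, and there are no side constraints.

\begin{theorem}\label{thm:main}
For every NP search problem $\R$ there are a template $\Gamma$ with payoffs in $[1,2]$ and rationals $1<\rho_1<\rho_2$ with the following properties.
\begin{enumerate}
\item[(i)] The follower's best response is computable in polynomial time, and a constant assignment of the leader is a $\rho_2$-approximation on every instance.
\item[(ii)] For every $\rho<\rho_2$, the problem $\R$ can be solved in quasi-polynomial time with one call to a $\rho$-approximation algorithm for $\Gamma$.
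\item[(iii)] A $\rho_1$-approximate solution of every instance of $\Gamma$ can be found in polynomial time with an oracle for $\R$.
\end{enumerate}
\end{theorem}

For example, there is a template for which any ratio in $[\rho_1,\rho_2)$ is achievable in quasi-polynomial time if and only if integers can be factored in quasi-polynomial time. There is another for which the same holds with discrete logarithms. Let $\QP$ denote deterministic quasi-polynomial time.

\begin{corollary}\label{cor:ladner}
If $\NP\not\subseteq\QP$, there are a template and a nonempty interval $[\rho_1,\rho_2)$ such that, for every $\rho$ in it, $\rho$-approximation is neither solvable in quasi-polynomial time nor NP-hard under quasi-polynomial Turing reductions.
\end{corollary}

\begin{corollary}\label{cor:uncomp}
If $\NP\not\subseteq\QP$, no algorithm can, given a template and a rational $\delta>0$, compute within $\delta$ the infimum of the ratios achievable in polynomial time.
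\end{corollary}

Part (iii) is the substance of the theorem. A fixed template normally admits instances that encode anything at all, so we must explain why no instance is harder than $\R$. The reason is that two players acting on the same sites can test the instance itself. For example, let the leader write random bits, and ask the follower to guess, at the first site of a tuple, the bit at the second site. The follower succeeds only if the second site is essentially a function of the first. Otherwise the leader has found a good solution. We design tests such that every instance passing them is close to a union of probabilistically checkable proof (PCP) verifiers for $\R$.

\paragraph{Our contributions.}
\begin{itemize}
\item We identify three kinds of checks on an instance whose failure the leader can exploit in polynomial time.
\item We show that these checks can force the sites of a random tuple to be the values of prescribed algebraic expressions at independent uniform arguments. This holds with a constant error tolerance, independent of the size of the instance.
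\item We use this to force a PCP verifier, and obtain Theorem~\ref{thm:main} and its corollaries.
\end{itemize}
The templates are built for the purpose, and the interval $[\rho_1,\rho_2)$ is narrow. The results concern a leader who plays a pure strategy. They do not determine the best ratio for the vertex-coverage problem of~\cite{WW}.

\paragraph{Organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:checks} introduces the checks, and Section~\ref{sec:rigid} describes the instances that pass them. Section~\ref{sec:leader} builds the template and proves the results above.

\subsection{Related work}

\paragraph{Min--max problems and interdiction.}
Ko and Lin~\cite{KL} study the approximability of min--max problems at the second level of the polynomial hierarchy. Gr\"une, Johannes, Orlin and Wulf~\cite{GJOW} prove completeness in that hierarchy for large families of interdiction problems. Such results show that particular problems are as hard as possible. We prescribe the complexity, which also requires an algorithm for all instances.

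\paragraph{Classes without a dichotomy.}
Feder and Vardi~\cite{FV} show that several syntactic extensions of constraint satisfaction capture every problem in NP. Theorem~\ref{thm:main} is a result of this type. Their setting is exact, so a single defect suffices to reject a malformed input. In our setting the payoff is a bounded average, and an input can be rejected only if a constant fraction of it is defective. Quantified constraint satisfaction also shows unexpected exact complexities~\cite{ZM}. To our knowledge, no universality theorem was known for the approximation of local min--max problems.

\paragraph{Approximate permutation actions.}
Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV} refute the Aldous--Lyons conjecture by proving that the optimum of a local test on finite permutation actions cannot be approximated. This is the closest precedent for Corollary~\ref{cor:uncomp}, although we do not use it. We do use an idea of Kun and Thom~\cite{KT}, who build on Kun~\cite{Kun}: the almost automorphisms of an expanding approximate action of a property (T) group cluster into a finite group. Step 2 of Lemma~\ref{lem:group} is a quantitative version of their argument.

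\paragraph{Self-correction and PCPs.}
We use the linearity test and the self-correction method of Blum, Luby and Rubinfeld~\cite{BLR}. The correction of an almost associative operation is in the spirit of~\cite{EKKRV}. Our verifier is assembled from standard components~\cite{BFLS,ALMSS,BGHSV}.

\section{Preliminary and problem formulation}\label{sec:model}

\paragraph{Local bilevel problems.}
A \emph{template} consists of finite alphabets $\Sigma$ and $\Xi$, an arity $d$, a finite set $\mathcal L$ of labels, and rational tables $g_\kappa:\Sigma^d\times\Xi^d\to[1,2]$ for $\kappa\in\mathcal L$. An \emph{instance} is a finite set $V$ of sites with an explicitly listed rational probability distribution on \emph{terms} $(v_1,\dots,v_d;\kappa)\in V^d\times\mathcal L$. Sites may repeat within a term. We call an index $p\in[d]$ a \emph{position} and regard $v_p$ as a random site. The follower's value at $y\in\Sigma^V$ is
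\[
\Theta(y)=\max_{x\in\Xi^V}\E\, g_\kappa\bigl(y(v_1),\dots,y(v_d);\,x(v_1),\dots,x(v_d)\bigr).
\]
Let $\OPT=\min_y\Theta(y)$. As in~\cite{WW}, $y$ is \emph{$\rho$-approximate} if $\Theta(y)\le\rho\cdot\OPT$.

\paragraph{Interdiction form.}
Give each site $v$ the elements $\{v\}\times\Sigma$ and, disjointly, $\{v\}\times\Xi$. The leader protects a set $S$ with at most $|\Sigma|-1$ elements of the first kind per site and none of the second. The follower attacks a set $A$ with any elements of the first kind and at most one of the second per site. Both constraints are partition matroids. A term pays the largest table entry that can be formed from elements of $A\setminus S$, or zero if there is none. This is a monotone local function of $A\setminus S$. By monotonicity both players use their full allowance, so this interdiction problem is equivalent to the one above.

\paragraph{Search problems.}
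An NP search problem is a polynomially balanced, polynomial-time decidable relation $\R$. Given $w$, the task is to find a witness $z$ with $(w,z)\in\R$ if one exists.

\paragraph{Property (T).}
The groups $\SL_3(\Z)$ and $\Lambda_0=\Z^3\rtimes\SL_3(\Z)$, and their finite direct products, are finitely presented and have property (T)~\cite{BHV}. Let $\Lambda$ be such a group with a finite symmetric generating set $S$, and put $\Delta=\frac1{2|S|}\sum_{s\in S}(1-s)$. Ozawa~\cite{Oza} shows that
\begin{equation}\label{eq:ozawa}
\Delta^2-\lambda\Delta=\sum_j c_j\,\xi_j^*\xi_j
\end{equation}
for some rationals $\lambda,c_j>0$ and finitely many $\xi_j\in\mathbb Q[\Lambda]$. Such an identity can be found by exhaustive search. It implies that, in every action of $\Lambda$ on a finite set, each orbit is an expander with spectral gap at least $\lambda$.

\paragraph{Small errors.}
A constant $\eps>0$ will be chosen last. A quantity is \emph{small} if it is at most $C\eps^c$, where $C,c>0$ can be computed from the construction and depend on neither $\eps$ nor the instance. The words ``most'', ``close'' and ``approximately'', and the sign $\approx$, refer to a small probability or total variation distance. An implication between smallness statements means that each bound of this form in the hypothesis gives one in the conclusion. We use only finitely many such bounds, and we apply Markov's inequality without comment.

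\section{A framework for testing instances}\label{sec:checks}

We use three kinds of \emph{checks}. Each has a local payoff $u$ that depends on bits $y,x\in\{0,1\}^V$.

\begin{enumerate}
\item An \emph{equality check} names positions $p,q$ and a set $\mathcal L'$ of labels, by default all of them. It holds \emph{exactly} if $v_p=v_q$ whenever $\kappa\in\mathcal L'$, and \emph{approximately} if this fails with small probability. Its payoff is $u=-\one[\kappa\in\mathcal L',\ y(v_p)\ne y(v_q)]$.

\item A \emph{law check} names positions $p,q$. It holds exactly if $v_p$ and $v_q$ have the same law, and approximately if the laws are close. Its payoff is $u=y(v_p)-y(v_q)$.

\item A \emph{prediction check} names a constant $h$ and two lists $\mathcal P\ne\varnothing$ and $\mathcal E$ of pairs of positions. Let $(I,J)$ be the sites at a uniformly random pair of $\mathcal P$. For a function $F$ on $V$, put
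\[
\err(F)=\min_\Phi\Pr[F(J)\ne\Phi(I)],\qquad
\cut(F)=\sum_{(p,q)\in\mathcal E}\Pr[F(v_p)\ne F(v_q)].
\]
The check holds exactly if $\err(F)\le h\,\cut(F)$ for all Boolean $F$. It holds approximately if small $\cut(F)$ implies small $\err(F)$, for $F$ with values in any set. Its payoff is
\[
u=h\sum_{(p,q)\in\mathcal E}\one[y(v_p)\ne y(v_q)]-\frac1{|\mathcal P|}\sum_{(p,q)\in\mathcal P}\one[x(v_p)\ne y(v_q)].
\]
\end{enumerate}
A prediction check with $\mathcal E=\varnothing$ is a \emph{dependence check}. Taking $F$ to be the identity, it says that a single function $\varphi$ satisfies $v_q=\varphi(v_p)$ for all listed pairs, exactly or approximately.

\begin{lemma}\label{lem:check}
Let $\Psi(y)=\max_x\E\,u$. If a check holds exactly, then $\Psi(y)\ge0$ for all $y$. There is a polynomial-time algorithm that either finds $y$ with $\Psi(y)\le-\eps$ or correctly reports that the check holds approximately.
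\end{lemma}

\begin{proof}
For an equality check, pairwise independent bits give $\E\Psi=-\frac12\Pr[\kappa\in\mathcal L',v_p\ne v_q]$. For a law check, the best $y$ is found site by site and gives minus the total variation distance. In both cases $\Psi=0$ if the check holds exactly.

For a prediction check, $\Psi(y)=h\,\cut(y)-\err(y)$, which gives the first claim. Let $J'$ be an independent copy of $J$ given $I$, and put $D(F)=\Pr[F(J)\ne F(J')]$. Then $\err(F)\le D(F)$ always, and $D(y)\le2\,\err(y)$ for Boolean $y$. Both $D$ and $\cut$ are weighted cut functions.

For each positive multiple $\gamma\le|\mathcal E|+\eps^2$ of $\eps^2$, maximize the standard vector relaxation of $D$ subject to the relaxation of $\cut$ being at most $\gamma$. Let $D_\gamma$ be the optimum. A random hyperplane separates two unit vectors at squared distance $4a$ with probability between $0.878a$ and $\sqrt a$~\cite{GW}. Hence it gives
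\[
\E\Psi\le h\sqrt{|\mathcal E|\gamma}-0.4D_\gamma .
\]
If this is at most $-2\eps$ for some $\gamma$, we derandomize the rounding~\cite{MR} and obtain $y$. Otherwise every Boolean $y$ satisfies $D(y)=O(\sqrt{\cut(y)}+\eps)$. Mapping the values of an arbitrary $F$ to independent random bits halves both $D$ and $\cut$ in expectation. By concavity, the same bound holds for $F$.
\end{proof}

A disjoint union of instances that pass our checks will also pass them, so we must work one component at a time. A \emph{component position} is a position $Z$ for which we include the dependence check on all pairs $(p,Z)$. When this check holds approximately, there is a function $\zeta$, computable by plurality vote, with $v_Z\approx\zeta(v_p)$ for every $p$.

\begin{lemma}\label{lem:component}
Suppose that a list of checks with a component position holds approximately. Then, for most $z$, all its checks hold approximately in the instance conditioned on $v_Z=z$.
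\end{lemma}

\begin{proof}
This is immediate for equality checks. If $v_p$ and $v_q$ have close laws, so do $(\zeta(v_p),v_p)$ and $(\zeta(v_q),v_q)$, which handles law checks.

For a prediction check, fix a small bound $\gamma$. Call $z$ bad if some $F_z$ has conditional cut at most $\gamma$ and conditional error above $\gamma'$. Let $F_z$ be constant for all other $z$, and define $F(v)=F_{\zeta(v)}(v)$. Then $\cut(F)$ is small, so $\err(F)$ is small. Also $\err(F)\ge\gamma'\Pr[v_Z\text{ is bad}]$ up to a small error. Thus $\gamma'\Pr[v_Z\text{ is bad}]\le\gamma''$, where $\gamma''$ is small and independent of $\gamma'$. Take $\gamma'=\sqrt{\gamma''}$.
\end{proof}

\section{The instances that pass the checks}\label{sec:rigid}

A dependence check says that a site is a function of \emph{one} other site. To describe algebra we must say that a site is a function of \emph{several}, and the follower has no variable that sees several sites. We overcome this by first forcing the instance to contain a finite group.

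\subsection{Recovering a finite group}

\begin{lemma}\label{lem:group}
Fix a finitely presented group $\Lambda$ with property (T), generated by a set $S$ of letters and their formal inverses. Let $\mu$ be a distribution on a finite set $V$, and let $\sigma_s,\tau_s:V\to V$ for $s\in S$. Suppose the following for $x\sim\mu$.
\begin{enumerate}
\item[(a)] The laws of $\sigma_sx$ and $\tau_sx$ are close to $\mu$.
\item[(b)] In each of the two families, every defining relator, including $ss^{-1}$, fixes most $x$. Moreover $\sigma_s\tau_{s'}x=\tau_{s'}\sigma_sx$ for most $x$.
\item[(c)] Every function that is approximately invariant under one of the two families is approximately constant.
\end{enumerate}
Then there are a finite quotient $Q$ of $\Lambda$ and a map $\iota:Q\to V$, injective outside a small set, such that for uniform $q\in Q$ the law of $\iota(q)$ is close to $\mu$ and $\sigma_s\iota(q)\approx\iota(sq)$.
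\end{lemma}

\begin{proof}
We first extend (c) to distributions. Suppose each $x$ has a distribution $P_x$, and $P_x$ is close to $P_{\sigma_sx}$ on average for every $s$. Correlated sampling~\cite{KlT} gives a random function $F$ with $F(x)\sim P_x$, such that $\Pr[F(x)\ne F(x')]$ lies between the distance from $P_x$ to $P_{x'}$ and twice that distance. Applying (c) to $F$ shows that $P_x\approx P_{x'}$ for most independent $x,x'$. The same holds for $\tau$. We call this property (c$'$).

\smallskip\noindent\emph{Step 1: uniform weights.}
By (b), $\sigma_s$ is injective outside a small set. With (a), this gives $\mu(\sigma_sx)/\mu(x)\approx1$ for most $x$. Apply (c$'$) with $P_x$ uniform on the interval $[0,\mu(x)]$. It follows that $\mu$ is close to the uniform distribution on a set $X$. After small changes we may assume that $\mu$ is uniform on $X$ and that all the maps are permutations of $X$, with inverse letters acting as inverses. Let $n=|X|$, let $d_H$ be the normalized Hamming distance, and let $\eps_0$ be a small bound on the errors in (b).

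\smallskip\noindent\emph{Step 2: a group of clusters.}
The \emph{defect} of a permutation $\phi$ is $\max_s d_H(\phi\tau_s,\tau_s\phi)$. We claim that there is a small $\eps_1\ge\eps_0$ such that every $\phi$ of small defect $\alpha$ is close to a permutation of defect at most $\eps_1$. The point is that $\eps_1$ does not depend on $\alpha$.

Let the $\tau_s$ act diagonally on $X\times X$, and put $\|v\|^2=\frac1n\sum_{x,x'}v(x,x')^2$. The operator $\Delta$ has spectrum in $[0,1]$. Lifted to the free group, the two sides of~\eqref{eq:ozawa} differ by a fixed linear combination of differences $w-w'$ of words that are equal in $\Lambda$. Such words act identically outside an $O(\eps_0)$ fraction of $X$. If $v$ is doubly stochastic, the corresponding rows and columns have total mass $O(\eps_0n)$ and all entries lie in $[0,1]$. Therefore
\[
\langle\Delta^2v,v\rangle\ge\lambda\langle\Delta v,v\rangle-O(\eps_0).
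\]
Let $v_0$ be the matrix of $\phi$. The matrices $v_j=(1-\Delta)^jv_0$ are doubly stochastic. Their energies $e_j=\langle\Delta v_j,v_j\rangle$ satisfy $e_0\le\alpha$ and
\[
e_{j+1}\le e_j-\langle\Delta^2v_j,v_j\rangle\le(1-\lambda)e_j+O(\eps_0).
\]
For a suitable $k=O(\log(1/\eps_0))$ we obtain $e_k=O(\eps_0)$ and
\[
\|v_k-v_0\|\le\sum_{j<k}\sqrt{e_j}=O(\sqrt\alpha+k\sqrt{\eps_0}).
\]
Choose $t$ uniformly in $(1/2,3/4)$, and let $T$ be the set of entries of $v_k$ above $t$. It is a partial matching that contains most of the graph of $\phi$. At most $n$ entries of $v_k$ exceed $1/2$, so Cauchy--Schwarz gives
\[
\E\,|T\triangle\tau_sT|=O(n\|v_k-\tau_sv_k\|)=O(n\sqrt{\eps_0}).
\]
Fix $t$ for which such a bound holds for all $s$. The domain of $T$ has measure above $1/2$ and is invariant up to $O(\sqrt{\eps_0})$. By (c), its complement has small measure, with a bound independent of $\alpha$. Completing $T$ to a permutation proves the claim.

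Now consider permutations of defect at most $10\eps_1$. The set on which two of them agree is approximately $\tau$-invariant. By (c), their distance is at most $\gamma$ or at least $1-\gamma$, for a small $\gamma$. Hence being within distance $\gamma$ is an equivalence relation. By the claim, each class contains a permutation of defect at most $\eps_1$. Defect is subadditive and is preserved by inversion, and $d_H$ is bi-invariant. So composition of these representatives makes the classes a finite group.

By (b), sending $s$ to the class of $\sigma_s$ defines a homomorphism on $\Lambda$. Let $Q$ be its image, with representatives $\phi_q$ of defect at most $\eps_1$. For \emph{every} $q\in Q$, we have $\sigma_s\phi_q\approx\phi_{sq}$ and $\phi_q\sigma_s\approx\phi_{qs}$.

\smallskip\noindent\emph{Step 3: a base point.}
Put $\iota_x(q)=\phi_q(x)$. For most $x$, we have $\sigma_s\iota_x(q)=\iota_x(sq)$ for most $q$. Let $P_x$ be the law of $\iota_x(q)$ for uniform $q$. Since $\phi_q\sigma_s\approx\phi_{qs}$, property (c$'$) applies. So most $P_x$ are close to their average, which is uniform on $X$.

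It remains to prove injectivity. Let $R_x$ be the law of $(q,q')$, where $q$ is uniform and $q'$ is uniform in the fibre of $\iota_x$ containing $q$. Since $\phi_q\tau_s\approx\tau_s\phi_q$, the fibre partitions of $\iota_x$ and $\iota_{\tau_sx}$ agree after a small subset of $Q$ is deleted, for most $x$. Deleting a fraction $\eta$ of $Q$ changes such a pair law by $O(\eta)$, because the remaining pairs have mass at least $1-2\eta$ and their probabilities only increase. Thus (c$'$) gives $R_x\approx R_{x'}$ for independent $x,x'$.

Consequently, a pair $(q,q')\sim R_x$ usually satisfies $\phi_q(x')=\phi_{q'}(x')$ at an independent point $x'$. Representatives of different classes agree on at most a $\gamma$ fraction of $X$, so usually $q=q'$. Hence $\iota_x$ is injective outside a small set for most $x$. Take $\iota=\iota_x$ for an $x$ with all three properties.
\end{proof}

\subsection{Functions of several variables}

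Let $\Lambda=\Lambda_0^K$. For $I\subseteq[K]$, let $H_I$ be the subgroup of elements whose coordinates in $I$ lie in $\SL_3(\Z)$, and write $H_i=H_{\{i\}}$. Choose $S$ to contain a generating set $S_I$ of each $H_I$. We use the same names for the images of these subgroups in a quotient.

\begin{lemma}\label{lem:product}
Let $q$ be uniform in a finite quotient $Q$ of $\Lambda$. The cosets $H_1q,\dots,H_Kq$ are independent, and $(H_iq)_{i\in I}$ determines $H_Iq$.
\end{lemma}

\begin{proof}
Divide $Q$ by the largest normal subgroup contained in $H_{[K]}$. This does not change the coset spaces. Let $N_i$ and $G_i$ be the images of the $i$th copies of $\Z^3$ and $\SL_3(\Z)$. The subgroup $N_i\cap G_i$ is normal in $Q$ and lies in $H_{[K]}$, so it is trivial.

Suppose $a\in N_i\cap H_i$. Write $a=gc$, where $g\in G_i$ and $c$ comes from the other factors. For $g'\in G_i$ we have $[g',a]=[g',g]\in N_i\cap G_i$. Thus $G_i$ fixes $a$. The invariant sublattices of $\Z^3$ are the $m\Z^3$, so $N_i\cong(\Z/m)^3$ as a module. Its only fixed vector is zero. Hence $N_i\cap H_i$ is trivial.

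Write $q=a_1\cdots a_Kg$ with $a_i\in N_i$ and $g\in H_{[K]}$. Then $q\in H_i$ if and only if $a_i=1$. Therefore $\bigcap_{i\in I}H_i=H_I$, which is the second claim. The products $a_1\cdots a_K$ attain every tuple of cosets, and each tuple has $|H_{[K]}|$ preimages in $Q$. This gives independence.
\end{proof}

Fix finitely many function symbols, of arity between $1$ and $K$. Fix a finite set $\mathcal T$ of expressions in variables $a_1,\dots,a_K$ that contains the variables and is closed under subexpressions. An interpretation of the symbols on a finite set $B$ is \emph{balanced} if the following holds for uniform $a\in B^K$. Every $t\in\mathcal T$ is uniform on $B$, and for every $F(t_1,\dots,t_r)\in\mathcal T$ the tuple $(t_1,\dots,t_r)$ is uniform on $B^r$.

\begin{proposition}\label{prop:express}
There is a finite list of checks, with a component position $Z$ and a position for each $t\in\mathcal T$, such that the following hold.
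\begin{enumerate}
\item[(a)] From a balanced interpretation in which $|B|$ is a cube, one can build in time $\poly(|B|)$ an instance that satisfies the checks exactly. In it, $v_Z$ is constant and $v_t=t(a)$ for a uniform $a\in B^K$.
\item[(b)] Suppose the checks hold approximately. For most $z$, one can compute in polynomial time a set $B\subseteq V$ and an approximately balanced interpretation on $B$ with the following property. Given $v_Z=z$, the tuple $a=(v_{a_1},\dots,v_{a_K})$ is approximately uniform on $B^K$, and $v_t\approx t(a)$ for all $t\in\mathcal T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take letters $\sigma_s,\tau_s$ for $s\in S$, and a letter $\pi_t$ for each compound $t\in\mathcal T$. Fix a finite suffix-closed set of words containing all letters, the relators of $\Lambda$ in each family, and the words $\sigma_s\tau_{s'}$ and $\tau_{s'}\sigma_s$. For each such word $w$ there are positions $X_w$, $b_iX_w$ for $i\in[K]$, and $FX_w$ for each function symbol $F$. Write $X$ for the position of the empty word. The position of $a_i$ is $b_iX$, and that of $t=F(t_1,\dots,t_r)$ is $FX_{\pi_t}$. Besides the check for $Z$, we impose the following.
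\begin{enumerate}
\item For each letter $\ell$, a dependence check on all pairs $(X_w,X_{\ell w})$. For each $b_i$, one on all pairs $(X_w,b_iX_w)$, and likewise for each $F$.
\item Law checks between $X$ and each $X_w$, and between $a_1$ and each $t\in\mathcal T$.
\item The equalities $X_w=X$ for relators $w$, and $X_{\sigma_s\tau_{s'}}=X_{\tau_{s'}\sigma_s}$.
\item The equalities $b_iX_{\sigma_s}=b_iX$ for $s\in S_{\{i\}}$, and $FX_{\sigma_s}=FX$ for $s\in S_{[r]}$, where $r$ is the arity of $F$.
\item For $t=F(t_1,\dots,t_r)$ and $i\le r$, equality of $b_iX_{\pi_t}$ and the position of $t_i$.
\item The prediction check with $\mathcal P=\{(Z,X)\}$ and $\mathcal E=\{(X,X_{\sigma_s}):s\in S\}$, and the same check for $\tau$.
\item For each $i$, the prediction check with $\mathcal P=\{(b_iX,X)\}$ and $\mathcal E=\{(X,X_{\sigma_s}):s\in S_{\{i\}}\}$.
\end{enumerate}
The constant $h$ is chosen large in terms of the spectral gaps of $\Lambda$ and the $H_i$.

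(a) Let $|B|=m^3$ and $Q=((\Z/m)^3\rtimes\SL_3(\Z/m))^K$. The sites are the elements of $Q$ and $B$, and one more site for $Z$. There is one term for each $q\in Q$, with $v_X=q$, and all terms have equal weight. Let $\sigma_sq=sq$ and $\tau_sq=qs^{-1}$. Identify the $m^3$ cosets of $H_i$ with $B$, and put $b_i(q)=H_iq$ and $F(q)=F(b_1(q),\dots,b_r(q))$.

By balance, the maps $q\mapsto(b_i(q))_{i\le r}$ and $q\mapsto(t_i(b(q)))_{i\le r}$ have fibres of the same size. So some permutation $\pi_t$ of $Q$ satisfies check 5. Checks 6 and 7 hold by property (T), and the others hold by construction.

(b) Condition on $z$ as in Lemma~\ref{lem:component}. Check 1 turns the letters, the $b_i$ and the symbols $F$ into functions on sites. Checks 2, 3 and 6 are the hypotheses of Lemma~\ref{lem:group}. Up to small errors, we may therefore regard $v_X$ as a uniform element $q$ of a finite quotient $Q$, with $\sigma_sq=sq$.

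The orbits of $H_i$ are expanders, so by check 4, $b_i$ is approximately a function of $H_iq$. Conversely, $H_iq$ is invariant under $S_{\{i\}}$, so by check 7 it is approximately a function of $b_i$. By Lemma~\ref{lem:product}, the $b_i$ are approximately independent and each is approximately uniform on some set. By check 2, we may use the same set $B$ for all of them.

Likewise, $F$ is approximately a function of $H_{[r]}q$. By Lemma~\ref{lem:product}, it is then approximately a function of $(b_1,\dots,b_r)$. This function is the interpretation of $F$. Since $\pi_tq$ has approximately the law of $q$, the same description of $F$ is valid at $\pi_tq$. Check 5 now shows that $(v_{t_1},\dots,v_{t_r})$ is approximately uniform and that $v_t\approx F(v_{t_1},\dots,v_{t_r})$. By check 2, the values lie in $B$ after a small change.

Finally, $B$ is computed by sorting the sites by their probability at position $a_1$ and taking the best initial segment. Each $F$ is computed by plurality vote.
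\end{proof}

\subsection{Exact algebra from approximate identities}

An \emph{algebra} is a finite $\F_2$-vector space $M$ with a bilinear product and fixed finite lists of linear operators, constants and arbitrary maps $M\to M$. We call the arbitrary maps \emph{free functions}. A \emph{polynomial} is an expression in these operations in which free functions are applied only to variables.

\begin{proposition}\label{prop:algebra}
For any finite set of polynomials there are function symbols, expressions and equality checks, including an expression $[t](c)$ for each polynomial $t$ and a new variable $c$, with the following properties. Every algebra gives a balanced interpretation that satisfies the equalities and has $[t](c)=c+t$. Conversely, suppose an approximately balanced interpretation on $B$ satisfies them approximately. Then one can compute in polynomial time an algebra $M$ and a bijection between most of $B$ and most of $M$, under which $[t](c)\approx c+t$.
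\end{proposition}

\begin{proof}
\emph{Addition.} Take a binary symbol $\oplus$, and check
\[
(a\oplus b)\oplus b=a,\qquad a\oplus b=b\oplus a,\qquad(a\oplus b)\oplus c=a\oplus(b\oplus c).
\]
For most $a$, the map $x\mapsto x\oplus a$ is close to an involution $T_a$. Call such an $a$ \emph{good} if $T_aT_c\approx T_{T_a(c)}$ for most $c$, and $T_a(x)\oplus x=a$ for most $x$. Most $a$ are good. By the second condition, $T_a$ and $T_{a'}$ differ at most points when $a\ne a'$ are good.

Let $f$ be a product of at most six good involutions. By induction on its length, for most $c$ both $c$ and $f(c)$ are good, and $f\approx T_{f(c)}T_c$. Two such products that agree at one $c$ typical for both are therefore close. So any two of them are either close or differ at most points, and each is close to a product of length two. As before, the classes of close products form a group $M$.

Each class is represented by the pairs $(f(c),c)$ for most $c$. There are only $|B|^2$ pairs, so $|M|/|B|$ exceeds one by at most a small amount. The good elements inject into $M$, and $\oplus$ agrees with the group operation on most pairs. More than three quarters of the elements of $M$ square to the identity, so $M$ is an elementary abelian $2$-group. All these steps take polynomial time.

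\emph{Other operations.} For each operation $P$ of arity $r\ge0$, take a symbol $P^+$ of arity $r+1$, intended to mean $P^+(a,c)=c+P(a)$. Check that $P^+(a,c)\oplus c'=P^+(a,c\oplus c')$. This gives $P^+(a,c)\approx c+P(a)$ for a function $P$ found by plurality vote.

For a linear operator, also check $P^+(a\oplus a',c)=P^+(a,P^+(a',c))$. A map between finite abelian groups that is additive on most pairs is close to a homomorphism, again found by plurality vote~\cite{BLR}. For the product, check additivity in each argument. For most $b$, the map $a\mapsto P(a,b)$ is close to a linear map $L_b$. Linear maps that are close are equal, so $L_{b+b'}=L_b+L_{b'}$ for most pairs. A second application of~\cite{BLR} gives an exactly bilinear product.

\emph{Polynomials.} Put $[a](c)=c\oplus a$ and $[t+t'](c)=[t']([t](c))$. Constants and free functions use $P^+$ directly. For the remaining cases, take fresh variables $r,r'$ and write
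\[
P(t)=P(r+t)+P(r),\qquad tt'=(r+t)(r'+t')+(r+t)r'+r(r'+t')+rr'.
\]
Obtain $r+t$ and $r'+t'$ as $[t](r)$ and $[t'](r')$, and add the summands to $c$ one at a time with the symbols $P^+$. In a true algebra, the arguments of each symbol are masked by distinct independent variables. The interpretation is therefore balanced. In the converse direction, all argument tuples are approximately uniform, so the corrections above change each value with small probability.
\end{proof}

We \emph{impose} an identity $t=0$ by checking $[t](c)=c$. It then holds for most arguments. If $t$ has no free functions, it is a polynomial map of bounded degree over $\F_2$. A nonzero such map is nonzero on a constant fraction of its arguments. So for small enough $\eps$, the identity holds \emph{everywhere}.

\section{The leader's problem}\label{sec:leader}

\subsection{A verifier with uniform queries}

Fix $\R$. Take efficiently encodable binary codes $E_k$ of length $2^k$, constant rate and relative distance $1/4$, efficiently decodable from a $1/10$ fraction of errors~\cite{For}. Messages are padded in a self-delimiting way. Call $w$ \emph{admissible} for $k$ if $w$ and every possible witness fit into a message. Throughout, $k$ exceeds a suitable constant.

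\begin{lemma}\label{lem:pcp}
There are constants $\theta\in(0,1)$ and $m$ and a verifier with the following properties. In time $\poly(k)$, it computes from its random string an index $i\in[2^k]$, $m$ addresses in a constant number of Boolean tables, and an acceptance predicate on the $m$ answers. The index is uniform, and each address is uniform in its table. Let $\chi$ be the first answer.
\begin{enumerate}
\item[(a)] From $(w,z)\in\R$ with $w$ admissible, one can compute tables that are always accepted and always give $\chi=E_k(w)_i$.
\item[(b)] From tables rejected with probability at most $\theta$, one can compute $(w,z)\in\R$ with $w$ admissible and $\Pr[\chi\ne E_k(w)_i]\le1/100$.
\end{enumerate}
Both computations take time polynomial in the size of the tables.
\end{lemma}

\begin{proof}
We follow the standard construction and keep track of the query distributions. Every language in P has a nonadaptive PCP of proximity, for any constant distance, with perfect completeness, soundness $1/2$, a polylogarithmic-time verifier and a polynomial-time prover~\cite{BGHSV}. Apply this with distance $1/1000$ to the strings $E_k(w)E_k(z)$ with $(w,z)\in\R$ and $w$ admissible. Add a query to a uniform position $i$ of the first half. The resulting verifier $V_0$ makes $t=\poly(k)$ queries to one string $O$, consisting of the input and the proof, indexed by $\{0,1\}^n$ with $n=O(k)$.

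Let $\F$ be a field of characteristic two whose size is a large polynomial in $k$. Let $f:\F^n\to\F$ be the multilinear extension of $O$. The outer proof has three tables. The first is $f$. The second gives, for each $(x,x')$, the restriction of $f$ to the line $x+\nu x'$, as a polynomial of degree at most $n$. The third is indexed by a random string of $V_0$ and a point $x$. It gives the restriction of $f$, of degree at most $tn$, to the degree-$t$ curve that passes through $x$ at $0$ and through the query points at fixed nonzero parameters.

The outer verifier compares a random line entry and a random curve entry with $f$ at a random parameter. On the curve, it uses parameter $0$ if the chosen parameter belongs to a query point. It checks that $V_0$ accepts the values given by the curve entry. It also reads a bit $\chi$, stored under its own random string, and checks that $\chi$ is the answer to the added query. All these addresses are uniform.

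Suppose the outer verifier rejects with probability $O(\theta)$. By the line--point test~\cite{ALMSS}, $f$ is $O(\theta)$-close to a polynomial $\hat f$ of degree at most $n$, which is recovered by decoding along lines. The curve entry equals the restriction of $\hat f$ except with probability $O(\theta)$. Hence $V_0$ accepts the string read from $\hat f$ with probability above $1/2$. The two halves of its input are then within $1/500$ of some $E_k(w)$ and $E_k(z)$ with $(w,z)\in\R$. Moreover $\Pr[\chi\ne E_k(w)_i]\le1/500+O(\theta)$.

Finally, replace each entry of the three tables by its Hadamard code. For each outer random string, append the Hadamard proof that the constantly many entries read satisfy the outer predicate~\cite{ALMSS}. This inner verifier makes $O(1)$ queries in time $\poly(k)$. If it accepts with probability at least $1/2$, the tables it reads are $0.01$-close to encodings of satisfying entries. It reads each table through linearity tests and self-correction, so every query is uniform. Decoding each entry therefore gives an outer proof rejected with probability at most $2\theta$. Choose $\theta$ small enough.
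\end{proof}

\subsection{Forcing the verifier}\label{sec:force}

We now specify the complete list of checks. It consists of those of Propositions~\ref{prop:express} and~\ref{prop:algebra} and the ones below.

\paragraph{A rectangle.}
Impose that the product is associative and idempotent, with a unit $1$. Then $M$ is a finite Boolean ring, so $M=\F_2^{\mathcal C}$ for a set $\mathcal C$ of \emph{cells}. Take four operators $L,R,U,D$, and impose $P(ab)=P(a)P(b)$ for each. A multiplicative linear functional on $M$ is zero or evaluation at a cell. So each operator reads its argument at a neighbouring cell, given by a partial map on $\mathcal C$, and returns zero where that map is undefined. We call these maps left, right, up and down.

Impose $RLa=R(1)\,a$ and $LRa=L(1)\,a$, and the same for $U,D$. Opposite maps are then inverse partial bijections. Impose that each of $L,R$ commutes with each of $U,D$. With two more operators, impose $L'(a+La)=a$ and $U'(a+Ua)=a$. These exclude horizontal and vertical cycles, since the indicator of a cycle would be fixed by $L$ or $U$.

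The number of left moves possible from a cell is now finite and unchanged by vertical moves, and similarly for the other directions. Hence $\mathcal C$ is a disjoint union of rectangles, with top left corners $o=(1+L(1))(1+U(1))$.

A bit $\kappa'$ of the label can be tied to a polynomial $t$: impose $ot=0$ on terms with $\kappa'=0$, and $ot=o$ on terms with $\kappa'=1$. Tie one label bit to a variable $a$. Then $oa\in\{0,o\}$ for most $a$, so there is at most one corner. Thus $\mathcal C$ is empty or a single rectangle.

\paragraph{A computation.}
Let $p(k)\ge k$ be an increasing polynomial, large enough to bound the space used by the verifier, including its random string and its addresses. Fix a deterministic machine with one multi-track tape that behaves as follows on a tape of length $W$ holding $W$ bits. It finds the largest $k$ with $p(k)\le W$ and runs the verifier, using an initial segment of the bits as the random string. For each query $j$, it writes the address on one track and marks the cells occupied by that address on another. It writes the truth table of the predicate in the first cell and halts. It never leaves the tape, and it loops if $W$ is too small.

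Take free functions $W_1(a),\dots,W_b(a)$, intended to encode the tableau of this machine. Impose that the bottom row is the initial configuration on the bits of $a$ in that row, that every other cell follows from the three cells below it, and that the top row has halted. Each condition is a Boolean function of $a$, of shifts of the $W_j(a)$, and of the boundary indicators $L(1),R(1),U(1),D(1)$. It is therefore a polynomial identity. For most $a$, the free functions must give the unique correct tableau.

\paragraph{Queries.}
Let $\mathrm{out}_j(a)$ and $\mathrm{mask}_j(a)$ be the polynomials giving the two tracks for query $j$, restricted to the top row. Add a binary function symbol $A_j$ and check that $c\oplus A_j(a,r)=[t_j](c)$, where
\[
t_j=\mathrm{mask}_j(a)\,\mathrm{out}_j(a)+(1+\mathrm{mask}_j(a))\,r .
\]
Thus $A_j(a,r)$ is the $j$th address, padded with random bits to an element of $M$. The address is uniform, so the intended interpretation remains balanced. Include the two expressions $A_j(a,r_j)$ and $A_j(a,r_j')$ with fresh variables. Their positions hold the two \emph{query sites} for $j$.

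Tie $2^m$ label bits to the tracks that hold the truth table of the predicate. The label has one further bit $\xi$, which no check constrains. It will carry the input.

\subsection{The template}

A symbol of the leader consists of a \emph{mode} and one \emph{data bit} for each table of the verifier. The modes are ``safe'', ``proof'', and one mode for each check. A symbol of the follower is a bit. The two answers to query $j$ are the leader's data bits, for the appropriate table, at its two query sites. Evaluate the predicate in the label, and $\chi$, on the first answers. The \emph{cost} of the term is
\[
\one[\text{the predicate rejects}]+\theta\,\one[\chi\ne\xi]+2\,\bigl|\{j:\text{the two answers to query $j$ differ}\}\bigr| .
\]
It is at most $c_0=2m+2$. Put $\rho_2=1+\theta/(10c_0)$. The payoff depends on the leader's mode at the site $v_Z$:
\[
g=\begin{cases}
\rho_2&\text{in safe mode},\\
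\rho_2+\eta u&\text{in the mode of a check with payoff $u$},\\
1+\text{cost}/c_0&\text{in proof mode}.
\end{cases}
\]
Checks read the leader's first data bit. The constant $\eta>0$ is chosen so that $|\eta u|\le(\rho_2-1)/2$ always. All payoffs then lie in $[1,2]$. The template does not depend on $\eps$. Set
\[
\rho_1=\max\Bigl\{\frac{\rho_2}{1+\eps},\ \rho_2-\eta\eps,\ \frac{1+\rho_2}2\Bigr\}<\rho_2 .
\]

\subsection{Applying the framework}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For fixed $y$, the payoff is a sum of functions of single variables of the follower. So the best response is found site by site. Playing safe mode everywhere has value $\rho_2$, and $\OPT\ge1$.

(ii) Given $w$, choose $k=O(\log|w|)$ for which $w$ is admissible. Take a rectangle of width $p(k)$ whose height is polynomial in $k$, divisible by three, and large enough for the machine to halt. Its algebra has size $2^{\poly(k)}$, which is a cube. Build the instance of Proposition~\ref{prop:express}(a), with the correct tableaux and label bits, and with $\xi=E_k(w)_i$. This takes quasi-polynomial time, and all checks hold exactly.

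Suppose $w$ has a witness. The tables of Lemma~\ref{lem:pcp}(a) have cost zero, so $\OPT=1$. A $\rho$-approximate solution $y$ therefore has $\Theta(y)<\rho_2$. Since $v_Z$ is constant, all terms see the same mode. By Lemma~\ref{lem:check}, it must be proof mode. Hence the expected cost is below $\theta/10$.

Define each table entry as the majority of the corresponding data bit over all paddings of its address. The first answer to query $j$ differs from this majority at most as often as the two answers differ from each other. Changing the answers changes the first two summands of the cost by at most $2$. The majority tables thus satisfy
\begin{equation}\label{eq:tables}
\Pr[\text{reject}]+\theta\Pr[\chi\ne\xi]\le\E[\text{cost}].
\end{equation}
Lemma~\ref{lem:pcp}(b) gives $(w',z)\in\R$ such that $E_k(w')$ is within $1/100+1/10<1/4$ of $E_k(w)$. So $w'=w$, and $z$ is the required witness.

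(iii) We compute several solutions and return the best one, using (i). If $\OPT>1+\eps$, safe mode is $\rho_1$-approximate. Run the algorithm of Lemma~\ref{lem:check} for each check. If it finds a violation, we play that check's mode at every site and obtain value at most $\rho_2-\eta\eps\le\rho_1$.

We may now assume that $\OPT\le1+\eps$ and that all checks hold approximately. Let $y^*$ be optimal. Every term outside proof mode pays at least $(1+\rho_2)/2$, so such terms have small weight under $y^*$. Hence the data bits of $y^*$ have small expected cost.

For most components $v_Z=z$, the conditional cost of $y^*$ is small and the conclusions of Sections~\ref{sec:rigid} and~\ref{sec:force} hold. Fix such a component and compute its algebra $M$. If $\mathcal C$ is empty, nearly all queries go to one site. Trying every value of the data bits at that site gives small cost.

Otherwise $\mathcal C$ is a rectangle, whose width determines $k$. Up to a small error, a random term describes a run of the verifier with independently padded queries. The index $i$ of that run is computed from the site $v_a$. The tables have size $O(|M|)$, which is polynomial in the size of the instance.

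By~\eqref{eq:tables}, which now holds up to a small error, $y^*$ gives tables for which both $\Pr[\text{reject}]$ and $\Pr[\chi\ne\xi]$ are small. By Lemma~\ref{lem:pcp}(b), there is an admissible $w$ that has a witness and satisfies
\[
\Pr[\xi\ne E_k(w)_i]\le1/50 .
\]
We can find $w$ without knowing $y^*$. For each $i$, take the more likely value of $\xi$ given $i$. Since $i$ is approximately uniform, this word is within $1/20$ of $E_k(w)$. Decode it, obtain a witness from the oracle, and compute the tables of Lemma~\ref{lem:pcp}(a). Their conditional cost is at most $\theta/50$ plus a small amount.

Run this procedure for every $z$, using arbitrary bits whenever it fails. Give each site $v$ proof mode and the data bits computed for component $\zeta(v)$. Since $\zeta(v_p)\approx v_Z$, the total cost is at most $\theta/50$ plus a small amount. For small enough $\eps$, this is at most $\theta/20$. The value is then at most $(1+\rho_2)/2\le\rho_1$.
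\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ladner}]
Let $\R$ be satisfiability restricted to formulas whose length lies in a polynomial-time decidable set $N$. We build $N$ by Ladner's delayed diagonalization~\cite{Lad}, with two alternating kinds of stages. In the first, we include lengths until the next clocked quasi-polynomial algorithm is seen to fail on $\R$. In the second, we omit lengths until the next clocked quasi-polynomial oracle machine is seen to fail on SAT, when its oracle returns lexicographically first witnesses for $\R$. An infinite stage would put SAT in $\QP$. So $\R$ is neither solvable in quasi-polynomial time nor NP-hard under such reductions. Parts (ii) and (iii) of Theorem~\ref{thm:main} transfer these two properties to every $\rho\in[\rho_1,\rho_2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uncomp}]
Let $\R$ be satisfiability, and let $T$ be any Turing machine. Modify the machine of Section~\ref{sec:force} so that it first simulates $T$ on empty input within its tape, and continues only if $T$ halts. All our constants are effective, so the template and the numbers $\rho_1<\rho_2$ are computable from $T$.

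If $T$ halts, part (ii) holds with sufficiently large rectangles. Since $\NP\not\subseteq\QP$, the infimum of achievable ratios is $\rho_2$. If $T$ does not halt, no nonempty rectangle satisfies the tableau identities. The algorithm of part (iii) then needs no oracle, and the infimum is at most $\rho_1$. Computing the infimum within $(\rho_2-\rho_1)/3$ would decide whether $T$ halts.
\end{proof}

The last proof also answers the question on surrogates for this class. If $T$ does not halt, $\Theta$ itself is an efficiently computable surrogate with $c_1=c_2=1$ and $c_3=\rho_1$. If $T$ halts, no surrogate with a polynomial-time outer algorithm has $c_1c_2c_3<\rho_2$. So, unless $\NP\subseteq\QP$, it is undecidable whether the scheme of~\cite{WW} can achieve a given ratio for a given template.

\section{Discussion and Future Directions}

For templates with one player, the best approximation algorithm is always the same one, under the Unique Games Conjecture. With two players, improving on a trivial solution can require solving any prescribed NP search problem, and nothing more. This happens even though the follower's problem is easy. The cause is that the two levels together can inspect the structure of the instance. A general positive theory must therefore restrict that ability.

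Several questions remain. First, the reduction in Theorem~\ref{thm:main}(ii) is quasi-polynomial because the algebra holds the whole tableau of the verifier. A polynomial reduction would give both corollaries under $\mathsf P\ne\NP$. Second, our checks use the fact that both players act on the same sites and that the follower sees the leader's choice. The proof does not apply when the players have unrelated sets of variables, or when the leader commits to a hidden random choice. Finally, it would be useful to know which natural assumptions on the payoff, such as submodularity, restore a dichotomy.

\end{document}
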